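\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}
\newenvironment{proof}{{\it Proof: \ }}{\hfill\QED}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf Communication Thresholds for Initialization-Free Distributed Constrained Optimization and the Price of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
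This paper asks how many scalar signals a network must carry for a time-invariant algorithm to solve a convex problem with $l$ affine coupling constraints from every initial state, each agent learning its decision and the common multiplier. The network is a multigraph whose edges carry one signal each, in a direction chosen by the designer. Algorithms may be nonlinear, of any dimension, and tailored to the network, but must be tame (for instance analytic or piecewise polynomial). For an algorithm whose signals settle and whose bounded state comes to rest, it is necessary that the network contain $l$ edge-disjoint spanning trees whose removal leaves it $l$-edge-connected. Four more trees suffice, with an algorithm in which one state is an angle. For an algorithm with an asymptotically stable equilibrium, $2l$ edge-disjoint spanning trees are necessary and sufficient. Stability therefore costs up to a factor $4/3$, which is attained asymptotically on complete networks. Both of our algorithms converge for all strictly convex differentiable costs and local affine inequalities with a unique Karush--Kuhn--Tucker point, using a gain that is independent of the problem data.
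\end{abstract}

\section{Introduction}
In economic dispatch and other resource allocation tasks, $n$ agents minimize a sum of private costs subject to $l$ constraints that couple all of them. A continuous-time algorithm for such a task is most useful when it is initialization-free \cite{Cherukuri}, \cite{Yi}, because it can then be left running while loads change and states are corrupted. Its links are occupied permanently, so the number of signals on each link is a basic cost of the design.

Hoang and Ahn \cite{HA} combine smooth saddle point dynamics \cite{Durr} with a dynamic average consensus estimator \cite{Freeman} on two time scales. Each agent sends $5l$ signals to each neighbor, and semiglobal practical stability is obtained. The projected dynamics of \cite{Yi} converge exactly with $2l$ signals per neighbor. For consensus optimization, \cite{Ridgley} halves the usual traffic at the cost of states that grow without bound, and \cite{Rostami} sends one scalar at a time along changing random directions. These works raise the question studied here: on which networks does an initialization-free time-invariant algorithm for $l$ constraints exist at all?

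The closest lower bounds come from other fields. Mount and Reiter \cite{MR} bound the dimension of the equilibrium messages of an allocation mechanism, and Marschak and Reichelstein \cite{Marschak} count such messages link by link. These are static theories. Jordan \cite{Jordan} shows that local stability can require additional messages in exchange economies. Spanning tree packings give the known schemes for summing vectors over a network \cite{Zhou}, \cite{Ballan}. For the simpler task of testing whether all agents hold the same string, Alon, Efremenko, and Sudakov \cite{AES} show that nonlinear protocols can need about half the traffic of linear ones. Vrana and Christandl \cite{VC} reach the minimum cut in a related tensor problem by means of orthogonal representations \cite{LSS}. To our knowledge, no earlier work gives a threshold, valid on every network, for nonlinear dynamics that solve a constrained problem.

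In this work we find two thresholds for tame algorithms (Definition~\ref{def:tame}) in which every agent learns the multiplier. Let $\tau$ be the largest number of edge-disjoint spanning trees in the network. Let $\kappa$ be the largest $k$ for which some $k$ edge-disjoint spanning trees leave a $k$-edge-connected remainder. An algorithm that settles (Definition~\ref{def:alg}) exists if $l\le\kappa-4$ and only if $l\le\kappa$. A stable algorithm exists if and only if $2l\le\tau$. For large $n$ and $l$, the least total numbers of signals are about $3nl/2$ and $2nl$, respectively. The second threshold assumes no convergence rate and no nondegeneracy of the equilibrium. It also holds for algorithms that oscillate forever, provided that they have a globally asymptotically stable compact set in a Euclidean state space.

We borrow the cut-and-paste argument of \cite{MR}, the use of orthogonal representations in \cite{VC}, the multiplier dynamics and logarithmic Lyapunov function of \cite{Durr}, \cite{HA}, and the index of a stable equilibrium \cite{KZ}. Settling is a continuous analogue of silent stabilization \cite{DGS}. To these we add a matroid decomposition of the equilibrium signals, a dimension bound for the equilibria that survive perturbation, and an algorithm whose slow time scale is set by its own residual.

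Section II collects the tools, and Section III defines the problem and the class of algorithms. Section IV gives the two algorithms, their convergence, and the lower bounds. Section V evaluates the thresholds on energy networks, and Section VI lists what remains open.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm or the cardinality, $\circ$ for the entrywise product, and $\jmath=\sqrt{-1}$.

Let $\cG=(\cV,\cE)$ be a connected loopless multigraph with $\cV=\{1,\dots,n\}$ and $n\ge2$. For $S\subset\cV$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For a partition $\cP$ of $\cV$, let $\delta(\cP)$ be the set of edges between different parts. The multigraph is $k$-edge-connected if $|\delta(S)|\ge k$ for all nonempty $S\ne\cV$. The numbers $\tau(\cG)$ and $\kappa(\cG)$ are as in Section I. We use three classical results; the first two can be found in \cite{Schrijver}.

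\begin{theorem}[Tutte, Nash-Williams]\label{thm:TNW}
$\tau(\cG)\ge k$ if and only if $|\delta(\cP)|\ge k(|\cP|-1)$ for every partition $\cP$.
\end{theorem}

\begin{theorem}[Edmonds, Nash-Williams]\label{thm:matroid}
Two matroids on $\cE$ with rank functions $r_1,r_2$ have a common independent set of size $k$ if and only if $r_1(\cE\setminus X)+r_2(X)\ge k$ for all $X\subseteq\cE$. The unions of $l$ forests are the independent sets of a matroid with rank function
\[
r_2(X)=\min_{Y\subseteq X}\big\{|X\setminus Y|+l(n-|\cP_Y|)\big\},
\]
where $\cP_Y$ is the partition into components of $(\cV,Y)$.
\end{theorem}

\begin{theorem}[\cite{LSS}]\label{thm:LSS}
The vertices of an $l$-connected graph with $L>l$ vertices can be assigned vectors in $\R^{L-l}$ such that distinct nonadjacent vertices receive orthogonal vectors and any $L-l$ of the vectors are linearly independent.
\end{theorem}

Next, \emph{definable} means definable in the o-minimal structure $\R_{\mathrm{an,exp}}$. This covers semialgebraic maps, the exponential, and analytic maps restricted to cubes. It is preserved by composition, projection, closure, and Boolean operations. We need the following facts \cite{vdD}, \cite{vdDM}.

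D1) A definable set is a finite union of $C^1$ manifolds, and its dimension is the largest of their dimensions. Definable maps do not increase dimension.

D2) A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^1$ on a dense open subset.

D3) For a definable map on a set $X$, the set of values whose fiber has dimension $k\geq 0$ is definable, and the dimension of its preimage is its own dimension plus $k$.

D4) Each point of $\overline X\setminus X$ is the limit of a definable curve in $X$, and $\dim(\overline X\setminus X)<\dim X$ for $X\ne\emptyset$.

Finally, we describe a \emph{broadcast chain}. Orient a spanning tree away from agent $1$, and let $d_i$ be the depth of agent $i$. Agent $i$ keeps the states
\begin{equation}\label{eq:chain}
\dot q_i^k=q_i^{k-1}-q_i^k,\qquad d_i<k\le n.
\end{equation}
Here $q_1^0$ is a scalar input. For $i\neq1$, the symbol $q_i^{d_i}$ stands for the state $q_j^{d_i}$ sent by the parent $j$. The output of agent $i$ is $q_i^n$. Each edge carries one signal. Whatever the input, the differences $q_i^k-q_1^k$ obey a homogeneous triangular system with all eigenvalues equal to $-1$.

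\section{Problem Formulation}
Agent $i$ has a decision $x_i\in\R^{n_i}$, a cost $f_i$, and affine maps $h_i(x_i)=A_ix_i+b_i\in\R^l$ and $g_i(x_i)=G_ix_i+g_i^0$. These data are private. The problem is
\begin{subequations}\label{eq:problem}
\begin{align}
&\text{minimize }\textstyle\sum_{i=1}^nf_i(x_i),\\
\text{s.t. }&\textstyle\sum_{i=1}^nh_i(x_i)=0,\quad g_i(x_i)\le0,\ i\in\cV.
\end{align}
\end{subequations}
We suppose throughout that $1\le l\le\sum_in_i$. The problem of \cite{HA} is the case $n_i=1$. A Karush--Kuhn--Tucker (KKT) point is a triple $(x,\mu,\lambda)$ with $x$ feasible and, for all $i$,
\begin{subequations}\label{eq:KKT}
\begin{gather}
\nabla f_i(x_i)+A_i^\top\mu+G_i^\top\lambda_i=0,\\
\lambda_i\ge0,\qquad\lambda_i\circ g_i(x_i)=0.
\end{gather}
\end{subequations}

\begin{assumption}\label{as:1}
Each $f_i$ is strictly convex and continuously differentiable, and (\ref{eq:problem}) has exactly one KKT point $(x^*,\mu^*,\lambda^*)$.
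\end{assumption}

Each edge $e$ of $\cG$ is a \emph{wire} that carries one real signal $m_e$. A link with several signals is modeled by parallel wires. An \emph{algorithm} fixes a direction for each wire and has the form
\begin{subequations}\label{eq:model}
\begin{align}
\dot z_i&=F_i(z_i,m_i^{\rm in}),\\
m_e&=H_e(z_i,m_i^{\rm in})\quad\text{for $e$ leaving $i$},\\
(x_i,\mu_i)&=O_i(z_i,m_i^{\rm in}),
\end{align}
\end{subequations}
where $m_i^{\rm in}$ lists the signals entering $i$. The maps of agent $i$ may depend on $\cG$ and on its own data. To exclude algebraic loops, $H_e$ may use only signals that precede $e$ in some fixed order of the wires. Our own algorithms use no received signal in $H_e$.

The state $z_i$ consists of finitely many real coordinates, at least one, some of which may be angles taken modulo $2\pi$. As in \cite{HA}, it may also contain one positive multiplier for each local inequality. Stability of an equilibrium at which such a multiplier is zero refers to solutions with positive multipliers.

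\begin{definition}\label{def:alg}
An algorithm is \emph{initialization-free} if, for every problem satisfying Assumption~\ref{as:1}, every solution from every initial state exists on $[0,\infty)$ and has $(x_i,\mu_i)\to(x_i^*,\mu^*)$ for all $i$. An initialization-free algorithm is

1) \emph{settling} if every solution is bounded, all signals converge, and $\dot z\to0$;

2) \emph{stable} if, for every such problem, either it has an asymptotically stable equilibrium, or it has no angles and has a globally asymptotically stable compact set.
\end{definition}

The lower bounds use only a family of \emph{test problems}. Fix $A=[A_1,\dots,A_n]$ of rank $l$, take $f_i(x_i)=|x_i|^2/2$ and no inequalities, and let $b=(b_1,\dots,b_n)$ vary. Then
\begin{equation}\label{eq:test}
x_i^*=-A_i^\top\mu^*,\qquad\mu^*=(AA^\top)^{-1}\textstyle\sum_ib_i.
\end{equation}
Requiring each agent to learn $\mu^*$ follows \cite{HA}, \cite{Yi}. By (\ref{eq:test}), it is no extra requirement on these problems when every $A_i$ has rank $l$.

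\begin{definition}\label{def:tame}
An algorithm is \emph{tame} if, on the test problems, the maps in (\ref{eq:model}) are continuous functions of $(z_i,m_i^{\rm in},b_i)$ that are definable on every compact cube, and solutions are unique in forward time.
\end{definition}

Analytic maps and continuous piecewise polynomial maps with finitely many pieces have this regularity, and so does the algorithm of \cite{HA}. The condition rules out packing several numbers into one by a space-filling curve.

\section{Main Results}
\subsection{Distributed Solutions}
The two algorithms share their main part. It uses $l$ edge-disjoint spanning trees $T_1,\dots,T_l$, oriented toward agent $1$. Let $d_{ik}$ be the depth of $i$ in $T_k$, and let $\mathcal C_{ik}$ be its set of children. Agent $i$ keeps $x_i$, $\lambda_i>0$, and $u_i,s_i\in\R^l$. Agent $1$ also keeps $\nu\in\R^l$. With
\[
v_i=h_i(x_i)-u_i,\qquad\mu_i=p_i+v_i,
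\]
the equations are
\begin{subequations}\label{eq:core}
\begin{align}
x_i'&=-\nabla f_i(x_i)-A_i^\top\mu_i-G_i^\top\lambda_i,\label{eq:x}\\
\lambda_i'&=\lambda_i\circ g_i(x_i),\label{eq:lam}\\
u_i'&=v_i,\\
s_{ik}'&=-s_{ik}+u_{ik}+(d_{ik}+1)v_{ik}+\sum_{j\in\mathcal C_{ik}}s_{jk},\label{eq:s}\\
\nu'&=\gamma^2s_1,
\end{align}
\end{subequations}
where $\gamma>0$ is a gain. Agent $i$ sends $s_{ik}$ to its parent in $T_k$. The term $v_i$ in $\mu_i$ plays the role of the proximal term in the exchange method of \cite{Boyd}. Agent $1$ proposes the price
\[
\bar p=\nu+\gamma s_1,
\]
and $p_i$ is the copy of it that reaches agent $i$. The algorithms differ in how $p_i$ is delivered and in the meaning of the prime.

\emph{Algorithm 1.} Suppose that $\cG$ has $2l$ edge-disjoint spanning trees. The prime is $d/dt$. On each of the $l$ remaining trees we run a broadcast chain, the $k$th one with input $\bar p_k$. Its output at agent $i$ is $p_{ik}$.

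The second algorithm exploits the fact that agreement is cheaper to check than to create. The next lemma adapts the construction of \cite{VC}.

\begin{lemma}\label{lem:cert}
Let $\mathcal J$ be an $l$-edge-connected multigraph on $\cV$, and orient each edge $e$ arbitrarily, from $e^-$ to $e^+$. There are vectors $c_e\in\R^l$ and quadratic forms $Q_i(m)$, with $Q_i$ involving only edges incident with $i$, such that for $m_e=c_e^\top\mu_{e^-}$ the number
\begin{equation}\label{eq:cert}
\textstyle\sum_e(m_e-c_e^\top\mu_{e^+})^2+\sum_iQ_i(m)
\end{equation}
is nonnegative, and is zero exactly when $\mu_1=\dots=\mu_n$.
\end{lemma}
\begin{proof}
Let $L\ge l$ be the number of edges. If $L=l$, put $\Gamma=0$. Otherwise the line graph of $\mathcal J$ is $l$-connected, since deleting fewer than $l$ edges leaves $\mathcal J$ connected. In that case let $\Gamma$ be the Gram matrix of the vectors in Theorem~\ref{thm:LSS}.

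In both cases $\Gamma\succeq0$, its kernel has dimension $l$, and a kernel vector with $l$ zero entries is zero. Let the $c_e^\top$ be the rows of a matrix whose columns form a basis of $\ker\Gamma$. Any $l$ of these rows are then independent. If $\Gamma_{ef}\ne0$, the edges $e$ and $f$ have a common end. Assigning each term of $m^\top\Gamma m$ to such an end gives $m^\top\Gamma m=\sum_iQ_i(m)$.

Hence (\ref{eq:cert}) is nonnegative, and it is zero when the $\mu_i$ agree. Conversely, suppose that it is zero. Then $m\in\ker\Gamma$, so $m_e=c_e^\top\mu$ for a single $\mu$, and $c_e^\top\mu_i=c_e^\top\mu$ for each edge $e$ at $i$. There are at least $l$ such edges, so $\mu_i=\mu$.
\end{proof}

\emph{Algorithm 2.} Suppose that $\cG$ has $l+4$ edge-disjoint spanning trees with an $l$-edge-connected remainder $\mathcal J$. We call the four extra trees the price, pilot, residual, and speed trees.

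Agent $1$ keeps an angle $\varphi$ with $\varphi'=1$. The price tree runs a broadcast chain, with primes in place of dots, whose input is $\sum_{k=1}^l\bar p_k\cos k\varphi$. Agent $i$ feeds the output to the complex states
\begin{equation}\label{eq:demod}
\xi_{ik}'=\jmath k\,\xi_{ik}+q_i^n-\re\textstyle\sum_{j=1}^l\xi_{ij},\quad 1\le k\le l.
\end{equation}
The pilot tree runs a second copy of this system, with input $\sum_k\cos k\varphi$ and states $\xi_{ik}^0$ in place of $\xi_{ik}$. The delivered price is
\begin{equation}\label{eq:price}
p_{ik}=(1+k^2)^n\re\big(\overline{\xi^0_{ik}}\,\xi_{ik}\big).
\end{equation}

Each wire $e$ of $\mathcal J$ carries $m_e=c_e^\top\mu_{e^-}$. With primes denoting the right-hand sides of (\ref{eq:core}), agent $i$ computes
\begin{align*}
R_i={}&|x_i'|^2+|\lambda_i'|^2+|v_i|^2+|s_i'|^2\\
&+\textstyle\sum_{e:\,e^+=i}(m_e-c_e^\top\mu_i)^2+Q_i(m),
\end{align*}
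and agent $1$ adds $|s_1|^2$ to $R_1$. The residual tree is oriented toward agent $1$ and runs
\begin{equation}\label{eq:res}
\dot a_i=-a_i+R_i+\textstyle\sum_{j\text{ child of }i}a_j.
\end{equation}
The speed tree runs the chain (\ref{eq:chain}) with input $a_1$. From its output $\hat a_i$, agent $i$ obtains the speed
\[
\rho_i=\hat a_i^2/(1+\hat a_i^2).
\]
Agent $i$ now executes every primed equation at this speed: an equation $z'=\Phi$ becomes $\dot z=\rho_i\Phi$. There is one exception. On the price and pilot trees the parent $j$ transmits $\rho_jq_j^{d_i}$, and the child $i$ uses this signal in place of $\rho_iq_j^{d_i}$.

\begin{remark}
In Algorithm 2, the price is delivered by multiplexing over narrow trees. The wires of $\mathcal J$ only check the result. The whole slow system runs while the check fails, and it slows to a halt as the residual vanishes. In both algorithms the right-hand sides are analytic functions of the states, the received signals, and $\nabla f_i(x_i)$. Both are therefore tame. Since $\nabla f_i$ is only continuous in general, the statements below concern every solution.
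\end{remark}

\subsection{Convergence Analysis}
We treat the two algorithms together, taking $\rho_i\equiv1$ in Algorithm 1. Until Lemma~\ref{lem:bounded}, primes denote derivatives along the primed equations, that is, at unit speed.

Let $U=\sum_iu_i$ and $\hat s_{ik}=s_{ik}-\sum_ju_{jk}$, where $j$ ranges over the subtree of $T_k$ rooted at $i$. By (\ref{eq:s}),
\[
\hat s_{ik}'=-\hat s_{ik}+\sum_{j\in\mathcal C_{ik}}\hat s_{jk}+(d_{ik}+1)v_{ik}-\sum_jv_{jk},
\]
with the last sum over the same subtree. Thus $\hat s'=\mathsf A_s\hat s+\mathsf B_sv$ with $\mathsf A_s$ Hurwitz. Agent $j$ lies in exactly $d_{jk}+1$ subtrees of $T_k$, so $\sum_i\hat s_i'=-\hat s_1$. Since $s_1=U+\hat s_1$, the variable $\hat\nu=\nu+\gamma^2(U+\sum_i\hat s_i)$ satisfies
\begin{gather}
\hat\nu'=\gamma^2\big(U+\textstyle\sum_iv_i\big)=\gamma^2\sum_ih_i(x_i),\label{eq:nuhat}\\
\bar p-\hat\nu=(\gamma-\gamma^2)U+\gamma\hat s_1-\gamma^2\textstyle\sum_i\hat s_i.\label{eq:pbar}
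\end{gather}

Let $y$ collect the price-delivery states of agent $1$. These are its chain states in Algorithm 1, and its price-chain states together with $\xi_1$ in Algorithm 2. In real coordinates, $y'=\mathsf Ay+\mathsf B(\varphi)\bar p$.

The matrix $\mathsf A$ is Hurwitz. Indeed, for zero input (\ref{eq:demod}) gives $(|\xi_1|^2)'=-2(\re\sum_k\xi_{1k})^2$. If this vanishes identically, then $\re\sum_ke^{\jmath kt}\xi_{1k}(0)\equiv0$, which forces $\xi_1(0)=0$.

For constant $\bar p$ there is a solution $y=\Pi(\varphi)\bar p$. In Algorithm 1, each chain state equals its input. In Algorithm 2,
\begin{gather*}
q_1^j=\re\textstyle\sum_k(1+\jmath k)^{-j}e^{\jmath k\varphi}\bar p_k,\\
\xi_{1k}=\psi_k\bar p_k,\qquad\psi_k=(1+\jmath k)^{-n}e^{\jmath k\varphi}.
\end{gather*}
Let $\mathsf C(\varphi)y$ be the vector of chain outputs in Algorithm 1, and the vector with entries $(1+k^2)^n\re(\overline{\psi_k}\xi_{1k})$ in Algorithm 2. Then $\mathsf C\Pi=I$. With $\hat y=y-\Pi\bar p$, we obtain
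\begin{equation}\label{eq:down}
\hat y'=\mathsf A\hat y-\Pi\bar p',\qquad p_i=\bar p+\mathsf C\hat y+\omega_i,
\end{equation}
where the second equation defines $\omega_i$.

Let $\Delta$ collect the differences between the price-delivery states of the other agents and the corresponding states of agent $1$. Let $\Delta^0$ collect the deviations of all pilot states from their periodic values, which are given by the formulas above with $\bar p_k=1$. In Algorithm 1, put $\Delta^0=0$. Both vectors obey homogeneous linear systems with Hurwitz matrices. By (\ref{eq:price}),
\begin{equation}\label{eq:omega}
|\omega_i|\le C|\Delta|+C|\Delta^0|\,(|y|+|\Delta|).
\end{equation}

Write $h_i^*=h_i(x_i^*)$ and $\tilde h_i=h_i(x_i)-h_i^*$. As in \cite{Durr}, \cite{HA}, let
\[
V_i=\tfrac12|x_i-x_i^*|^2+\sum_j\Big(\lambda_{ij}-\lambda_{ij}^*-\lambda_{ij}^*\ln\frac{\lambda_{ij}}{\lambda_{ij}^*}\Big),
\]
where the logarithmic term is omitted if $\lambda_{ij}^*=0$. From (\ref{eq:KKT}), (\ref{eq:x}), and (\ref{eq:lam}),
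\begin{align}
V_i'&=-D_i-\tilde h_i^\top(\mu_i-\mu^*),\label{eq:Vi}\\
D_i&=(x_i-x_i^*)^\top(\nabla f_i(x_i)-\nabla f_i(x_i^*))-\lambda_i^\top g_i(x_i^*).\nonumber
\end{align}
Here $D_i\ge0$, with equality only if $x_i=x_i^*$ and $\lambda_i\circ g_i(x_i^*)=0$.

\begin{lemma}\label{lem:diss}
There is $\gamma_0>0$, depending only on $n$ and $l$, with the following property. For $0<\gamma\le\gamma_0$, there are $c>0$ and a positive definite quadratic form $W$ in $(u-h^*,\hat\nu-\mu^*,\hat s,\hat y)$ such that
\begin{equation}\label{eq:W}
W'\le\textstyle\sum_i\tilde h_i^\top(\mu_i-\mu^*-\omega_i)-cD_0,
\end{equation}
where $D_0=|v|^2+|U|^2+|\hat s|^2+|\hat y|^2$.
\end{lemma}
\begin{proof}
Let $\gamma\le1$. There are finitely many trees on $\cV$, so the constants in this proof can be taken to depend only on $n$ and $l$. Put
\[
W_1=\tfrac12|u-h^*|^2+\tfrac1{2\gamma^2}|\hat\nu-\mu^*|^2.
\]
We have $u_i-h_i^*=\tilde h_i-v_i$ and $\sum_i\tilde h_i=U+\sum_iv_i$. So (\ref{eq:nuhat}) and (\ref{eq:down}) give
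\begin{align*}
W_1'={}&\textstyle\sum_i\tilde h_i^\top(\mu_i-\mu^*-\omega_i)-|v|^2\\
&-\big(U+\textstyle\sum_iv_i\big)^\top(\bar p-\hat\nu+\mathsf C\hat y).
\end{align*}
By (\ref{eq:pbar}), the second line is at most
\[
-(\gamma-\gamma^2)|U|^2+C\gamma|U||v|+C(|U|+|v|)(\gamma|\hat s|+|\hat y|).
\]
Moreover, $\bar p'=\gamma^2(U+\hat s_1)+\gamma(\sum_iv_i+\hat s_1')$. Since $\mathsf A_s$ and $\mathsf A$ are Hurwitz, there are positive definite forms $W_2(\hat s)$ and $W_3(\hat y)$ with
\begin{align*}
W_2'&\le-|\hat s|^2+C_0|v|^2,\\
W_3'&\le-|\hat y|^2+C(\gamma^4|U|^2+\gamma^2|\hat s|^2+\gamma^2|v|^2).
\end{align*}
Take $\alpha=1/(2C_0)$ and $W=W_1+\alpha W_2+\gamma^{-3/2}W_3$. In terms of $\chi=(|v|,\gamma^{1/2}|U|,|\hat s|,\gamma^{-3/4}|\hat y|)$, the difference between $W'$ and the sum in (\ref{eq:W}) is at most
\[
-\tfrac12\chi_1^2-\chi_2^2-\alpha\chi_3^2-\chi_4^2+C\gamma^{1/4}|\chi|^2.
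\]
This is negative definite when $\gamma$ is small.
\end{proof}

From now on, fix $\gamma\in(0,\gamma_0]$, and write $V=W+\sum_iV_i$ and $\rho=\rho_1$.

\begin{lemma}\label{lem:bounded}
Let Assumption~\ref{as:1} hold. Every solution of either algorithm exists on $[0,\infty)$ and is bounded. If $\int_0^\infty\rho\,dt=\infty$, then $(x,\lambda,u)\to(x^*,\lambda^*,h^*)$, the vectors $\hat s,\hat y,\Delta$ tend to zero, and $\nu,\mu_i\to\mu^*$.
\end{lemma}
\begin{proof}
Constants may now depend on the data and the initial state. Put $\varepsilon(t)=e^{-t/2}$. The outputs of the speed chain agree up to $O(\varepsilon)$ for any input, so $|\rho_i-\rho|\le C\varepsilon$. Also $\dot\varphi=\rho$.

\emph{Step 1: the pilot.} In a Lyapunov norm $\|\cdot\|$ for its Hurwitz matrix, the pilot deviation satisfies, almost everywhere,
\[
\tfrac d{dt}\|\Delta^0\|\le-c\rho\|\Delta^0\|+C\varepsilon(1+\|\Delta^0\|).
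\]
By Gronwall's inequality, $\Delta^0$ is bounded and $\rho|\Delta^0|$ is integrable. Hence $\beta=\varepsilon+\rho|\Delta^0|$ is integrable.

\emph{Step 2: boundedness.} Let $w$ collect $u,s,\nu$, and all price-delivery states. Put $N=\sqrt{1+V}+|\Delta|$. The changes of variables above and Step 1 give
\[
|x|+|w|+|\mu_i|\le CN,\qquad|\tilde h_i|+|\partial W/\partial w|\le C\sqrt V.
\]
Each term of $w'$ is affine in $(x,w)$ with bounded coefficients, and it is executed at one of the speeds $\rho_j$. Therefore $\dot w=\rho w'+O(\varepsilon N)$, while $\dot V_i=\rho_iV_i'$ exactly. Combining (\ref{eq:omega}), (\ref{eq:Vi}), and (\ref{eq:W}), we obtain
\begin{align*}
\dot V&\le-\textstyle\sum_i\rho_iD_i-c\rho D_0+C\sqrt V(\rho|\Delta|+\beta N),\\
\tfrac d{dt}\|\Delta\|&\le-c\rho\|\Delta\|+C\varepsilon N,
\end{align*}
where $\|\cdot\|$ is now a Lyapunov norm for $\Delta$. For a large constant $M$, the function $\Lambda=\sqrt{1+V}+M\|\Delta\|$ thus satisfies
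\[
\dot\Lambda\le-\frac{\sum_i\rho_iD_i+c\rho D_0}{2\sqrt{1+V}}-\rho|\Delta|+C\beta\Lambda.
\]
So $\Lambda$ is bounded, and with it $x,\lambda,w$. The residual and speed trees are stable linear systems with bounded inputs. The multipliers remain positive on finite intervals by (\ref{eq:lam}). Hence the solution is global and bounded. Integrating the last inequality also gives
\[
\int_0^\infty(\rho+\varepsilon)D\,dt<\infty,\quad D=\sum_{i=0}^nD_i+|\Delta|+|\Delta^0|.
\]

\emph{Step 3: limit points.} Suppose that $\int\rho\,dt=\infty$, and use the time $\theta=\int_0^t(\rho+\varepsilon)$. Let $z^p$ collect the states that have primed equations, and write these equations as $(z^p)'=\Phi(z^p)$. Then $dz^p/d\theta$ is bounded, and it differs from $\Phi(z^p)$ by a function integrable in $\theta$. Also $\int D\,d\theta<\infty$.

By the Arzel\`a--Ascoli theorem, each limit point of $z^p$ lies on a solution of $(z^p)'=\Phi(z^p)$ along which $D\equiv0$. On that solution $x\equiv x^*$ and $\lambda_i\circ g_i(x_i^*)\equiv0$. The vectors $v,U,\hat s,\hat y,\Delta,\Delta^0$ vanish, so $\mu_i=\nu$ for all $i$. Since $x'\equiv0$, equation (\ref{eq:x}) shows that $(x^*,\nu,\lambda)$ is a KKT point. Its uniqueness gives the stated limits.
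\end{proof}

\begin{theorem}\label{thm:alg1}
If $2l\le\tau(\cG)$, then under Assumption~\ref{as:1} Algorithm 1 has a globally asymptotically stable equilibrium, at which the outputs are $(x_i^*,\mu^*)$.
\end{theorem}
\begin{proof}
Here $\rho\equiv1$. By Lemma~\ref{lem:bounded}, every solution converges to the single point at which $V=0$ and $\Delta=0$. Furthermore, $\dot V\le C\sqrt V|\Delta|$ and $|\Delta(t)|\le Ce^{-t/2}|\Delta(0)|$, with $C$ independent of the initial state. Thus $\sqrt{V(t)}\le\sqrt{V(0)}+C|\Delta(0)|$, which proves Lyapunov stability.
\end{proof}

\begin{theorem}\label{thm:alg2}
If $\cG$ has $l+4$ edge-disjoint spanning trees with an $l$-edge-connected remainder, then Algorithm 2 is settling.
\end{theorem}
\begin{proof}
Suppose first that $\int\rho\,dt=\infty$. By Lemma~\ref{lem:bounded}, the outputs have the correct limits and each $R_i$ converges. By Lemma~\ref{lem:cert}, $\sum_iR_i\to0$.

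Suppose next that $\int\rho\,dt<\infty$. Then every $\rho_i$ is integrable, so the bounded vector $z^p$ converges. The limit of $\lambda$ is positive, because $\frac d{dt}\ln\lambda_i=\rho_ig_i(x_i)$ is integrable. Each $R_i$ converges; let $R_\infty$ be the limit of their sum. By (\ref{eq:res}) and (\ref{eq:chain}), $\hat a_1\to R_\infty$. As $\rho$ is integrable, $R_\infty=0$.

At the limit, Lemma~\ref{lem:cert} then shows that the $\mu_i$ agree and that $x'$, $\lambda'$, $v$, $s'$, and $s_1$ vanish. From $v=0$ and $s'=0$ we get $\sum_ih_i(x_i)=s_1=0$. From $\lambda'=0$ and $\lambda>0$ we get $g_i(x_i)=0$. Together with $x'=0$, this makes the limit a KKT point. So the outputs have the correct limits in this case too.

In both cases, the residual and speed trees have convergent inputs, so their states converge and their derivatives tend to zero. Moreover $\hat a_i\to0$, so $\rho_i\to0$ and $\dot z\to0$. The signals on the $T_k$ and on $\mathcal J$ converge. Those on the price and pilot trees are bounded multiples of the $\rho_j$ and tend to zero.
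\end{proof}

\subsection{Lower Bounds}
We now fix an arbitrary tame initialization-free algorithm and run it on the test problems. Every equilibrium has the correct outputs, since it is a possible initial state. Angles are treated as real coordinates.

For a nonempty set $\mathcal W\subseteq\cV$, let $\cB$ be the space of data $b$ with $b_i=0$ outside $\mathcal W$. Let $\cB^0=\{b\in\cB:\sum_ib_i=0\}$. For $X\subseteq\cE$, we write $m_X=(m_e)_{e\in X}$.

\begin{lemma}\label{lem:rank}
Let $\cX_1,\cX_2,\dots$ be bounded definable sets of pairs $(b,z)$, with $b\in\cB$ and $z$ an equilibrium for $b$. Suppose that their projections cover $\cB$. Then there are an index $K$, a nonempty open set $\Omega\subset\cB$, and a definable selection $(b,z(b))\in\cX_K$ on $\Omega$ with the following properties. Its signals $m(b)$ are $C^1$, and each Jacobian $Dm_X$ has constant rank. At any fixed point of $\Omega$, the function $\rk(X)=\rank(Dm_X|_{\cB^0})$ satisfies
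\begin{align}
\rk(\delta(S))&=\rank Dm_{\delta(S)}-l,\label{eq:r1}\\
\rk(\delta(\cP))&\ge l(|\cP|-1)\label{eq:r2}
\end{align}
for every nonempty $S\ne\cV$ and every partition $\cP$ all of whose parts meet $\mathcal W$.
\end{lemma}
\begin{proof}
One of the projections has positive measure, so it has interior by D1. Apply D2. Then shrink the open set finitely many times, so that each $Dm_X$ has constant rank.

Suppose that $m_{\delta(S)}(b)=m_{\delta(S)}(\tilde b)$ for some $b,\tilde b\in\Omega$. Give the agents of $S$ their data and states from $(b,z(b))$, and give the others theirs from $(\tilde b,z(\tilde b))$. Every agent receives the same signals as before, so this is an equilibrium of a test problem. Its outputs are correct, and (\ref{eq:test}) yields
\[
\sum_ib_i=\sum_{i\in S}b_i+\sum_{i\notin S}\tilde b_i=\sum_i\tilde b_i.
\]
Thus $\sum_{i\in S}b_i$ and $\sum_ib_i$ are constant on the fibers of $m_{\delta(S)}$. By the constant rank theorem, both sums vanish on $\ker Dm_{\delta(S)}$.

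In particular, this kernel lies in $\cB^0$, which has codimension $l$ in $\cB$. This proves (\ref{eq:r1}). If $|\cP|\ge2$, the sum over each part vanishes on $\ker Dm_{\delta(\cP)}$. These conditions have rank $l(|\cP|-1)$ on $\cB^0$, which proves (\ref{eq:r2}). The case $|\cP|=1$ is trivial.
\end{proof}

\begin{theorem}\label{thm:low1}
If a tame initialization-free algorithm has an equilibrium for every test problem, then $l\le\kappa(\cG)$. In particular, this holds for every tame settling algorithm.
\end{theorem}
\begin{proof}
A limit point of a bounded solution with $\dot z\to0$ is an equilibrium, so the second claim follows from the first.

Take $\mathcal W=\cV$, and let $\cX_K$ consist of all pairs $(b,z)$ with $z$ an equilibrium for $b$ and all coordinates in $[-K,K]$. The function $\rk$ of Lemma~\ref{lem:rank} is the rank function of a linear matroid on $\cE$. For $Y\subseteq X\subseteq\cE$, we have $\cE\setminus Y\supseteq\delta(\cP_Y)$. Hence (\ref{eq:r2}) gives
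\begin{align*}
&\rk(\cE\setminus X)+|X\setminus Y|+l(n-|\cP_Y|)\\
&\qquad\ge\rk(\cE\setminus Y)+l(n-|\cP_Y|)\ge l(n-1).
\end{align*}
By Theorem~\ref{thm:matroid}, there is a set $I$ of $l(n-1)$ wires that is independent for $\rk$ and is a union of $l$ forests. By counting edges, these forests are disjoint spanning trees. For every nonempty $S\ne\cV$, independence and (\ref{eq:r1}) give
\[
|I\cap\delta(S)|\le\rk(\delta(S))\le|\delta(S)|-l.
\]
So at least $l$ wires of each cut lie outside $I$. That is, $(\cV,\cE\setminus I)$ is $l$-edge-connected.
\end{proof}

\begin{remark}
For analytic algorithms, the condition $\dot z\to0$ can be dropped from this bound. Call a state \emph{silent} if each agent, with its received signals frozen, keeps its outgoing signals and its output constant. This means that all their Lie derivatives vanish. It is an analytic condition, and so is definable on cubes. If a solution is bounded and its signals and outputs converge, its limit points are silent. Silent states have correct outputs and can be pasted as in Lemma~\ref{lem:rank}. The proof therefore applies with silent states in place of equilibria.
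\end{remark}

Stability gives more, because it forces some equilibria to survive a perturbation. The following lemma is classical \cite{KZ}. We write $\dot z=F(z,b)$ for the whole network.

\begin{lemma}\label{lem:degree}
If the algorithm is stable, then for each $b$ there is a closed ball $B$ in which $F(z,b)=\eta$ has a solution for all sufficiently small $\eta$.
\end{lemma}
\begin{proof}
Let $B$ be a small ball centered at the asymptotically stable equilibrium, or a large ball with the globally asymptotically stable set in its interior. Attraction is uniform on $B$. So the semiflow $\phi_t$ maps $B$ into its interior for all $t\ge T$, for some $T>0$. In particular, $\partial B$ contains no stationary or periodic point. The maps $(\phi_t(z)-z)/t$, $0<t\le T$, therefore form a homotopy without zeros on $\partial B$ from $F(\cdot,b)$ to an inward-pointing field. Hence $F(\cdot,b)$ has Brouwer degree $\pm1$ on $B$, and the claim follows.
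\end{proof}

\begin{theorem}\label{thm:low2}
If a tame stable algorithm exists, then $2l\le\tau(\cG)$.
\end{theorem}
\begin{proof}
Fix a partition $\cP$ with at least two parts, and let $\mathcal W$ contain one agent from each part. For $S\in\cP$, let $d_S$ be the total dimension of its states, and let $\iota_S$ be the number of wires entering it. Let
\[
\zeta_S\in\R^{d_S+\iota_S+l}
\]
list those states, those incoming signals, and the one free vector $b_i$ in $S$. The derivatives of the states of $S$ form a continuous map $F_S(\zeta_S)\in\R^{d_S}$. The signals $m_{\delta(S)}$ are also a continuous function of $\zeta_S$. Both maps are definable on cubes.

\emph{Step 1: a small set of local equilibria.} Restrict $F_S$ to the cube with coordinates in $[-K,K]$. By D3, the values whose fiber has dimension greater than $\iota_S+l$ form a definable set of dimension less than $d_S$. Its complement is dense. By D4, there is a definable curve $\eta_S(t)$, $0<t<1$, in this complement with $\eta_S(t)\to0$ as $t\to0$; we take the constant curve if $0$ is in the complement. By D3, the set
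\[
\Sigma=\{(t,\zeta_S):0<t<1,\ F_S(\zeta_S)=\eta_S(t)\}
\]
has dimension at most $\iota_S+l+1$. Put $Z_S^K=\{\zeta_S:(0,\zeta_S)\in\overline\Sigma\}$. Then $F_S=0$ on $Z_S^K$. Since $\{0\}\times Z_S^K\subseteq\overline\Sigma\setminus\Sigma$, fact D4 gives
\begin{equation}\label{eq:dim}
\dim Z_S^K\le\iota_S+l.
\end{equation}

\emph{Step 2: these equilibria suffice.} Let $\cX_K$ be the set of pairs $(b,z)$, $b\in\cB$, for which $\zeta_S\in Z_S^K$ for every $S\in\cP$. This set is bounded and definable, and each such $z$ is an equilibrium for $b$. Given $b$, take the ball $B$ of Lemma~\ref{lem:degree}. Choose $K$ so large that each $\zeta_S$ lies in its cube for all $z\in B$. For small $t$, the equations $F_S=\eta_S(t)$, $S\in\cP$, have a common solution $z(t)\in B$. Any limit point $z$ as $t\to0$ satisfies $(b,z)\in\cX_K$. Thus Lemma~\ref{lem:rank} applies.

\emph{Step 3: counting.} Along the selection, $m_{\delta(S)}$ is a definable function of a point of $Z_S^K$. By (\ref{eq:dim}) and D1, its image has dimension at most $\iota_S+l$, and so $\rank Dm_{\delta(S)}\le\iota_S+l$. Now (\ref{eq:r1}) gives
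\[
\rk(\delta(S))\le\iota_S.
\]
By (\ref{eq:r2}), there is an independent set $I\subseteq\delta(\cP)$ with $|I|=l(|\cP|-1)$. Each wire of $\delta(\cP)$ touches two parts and enters exactly one. Therefore
\begin{align*}
2l(|\cP|-1)&=\sum_{S\in\cP}|I\cap\delta(S)|\le\sum_{S\in\cP}\rk(\delta(S))\\
&\le\sum_{S\in\cP}\iota_S=|\delta(\cP)|.
\end{align*}
Theorem~\ref{thm:TNW} completes the proof.
\end{proof}

The next theorem collects the results.

\begin{theorem}\label{thm:main}
Consider problem (\ref{eq:problem}) under Assumption~\ref{as:1}, with $1\le l\le\sum_in_i$, on a connected multigraph $\cG$.

1) A tame settling algorithm exists if $l\le\kappa(\cG)-4$, and only if $l\le\kappa(\cG)$.

2) A tame stable algorithm exists if and only if $2l\le\tau(\cG)$.

3) If a tame settling algorithm exists for $l\ge2$ constraints, then a tame stable one exists for $\lfloor3l/4\rfloor$ constraints.
\end{theorem}
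\begin{proof}
Item 1 follows from Theorems~\ref{thm:alg2} and~\ref{thm:low1}. Item 2 follows from Theorems~\ref{thm:alg1} and~\ref{thm:low2}. For item 3, take a partition with $|\cP|\ge2$. The $l$ trees of Theorem~\ref{thm:low1} contribute at least $l(|\cP|-1)$ wires to $\delta(\cP)$, and the remainder contributes at least $l|\cP|/2$. Hence $|\delta(\cP)|\ge2\lfloor3l/4\rfloor(|\cP|-1)$. Apply Theorem~\ref{thm:TNW} and item 2.
\end{proof}

Informally, the $l$ trees account for the balance of the constraints in both regimes. The other wires account for agreement on the price. A settling algorithm needs them only to detect disagreement, which takes edge-connectivity $l$. A stable algorithm needs as much as $l$ further trees. When $2l>\tau(\cG)$, no tame initialization-free algorithm can be stable, and so Algorithm 2 is not.

\section{Application to Energy Networks}
We evaluate Theorem~\ref{thm:main} in two cases. The figures follow from the theorem and involve no simulation. They concern tame algorithms that accept arbitrary data in (\ref{eq:problem}), as the algorithm of \cite{HA} does.

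\subsection{Case 1: Sparse Networks}
Suppose that any number of wires may be laid on the links of a given connected graph. The least total for a stable algorithm is exactly $2l(n-1)$. The eight-generator network of \cite{HA} has eight links, and the algorithm there uses $80l$ signals on it. Algorithm 1 uses $14l$, which is optimal among stable algorithms.

On a ring, an $l$-edge-connected remainder has at least $nl/2$ wires, and $\lceil l/2\rceil$ wires per link provide one. The least total for a settling algorithm therefore lies between
\[
l(n-1)+\tfrac{nl}2\quad\text{and}\quad(l+4)(n-1)+n\lceil\tfrac l2\rceil.
\]
For large $n$ and $l$, this is asymptotically three quarters of the stable total.

\subsection{Case 2: A Complete Network}
Let $n$ generators have scalar decisions and one wire between each pair. Then $\tau=\lfloor n/2\rfloor$, so stable algorithms handle exactly up to $\lfloor n/4\rfloor$ constraints.

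The complete graph contains $\lfloor(n-1)/2\rfloor$ edge-disjoint Hamiltonian cycles. Use $l+4$ of them for the trees and $\lceil l/2\rceil$ for the remainder. Theorem~\ref{thm:alg2} then applies whenever $3l\le n-10$. Conversely, Theorem~\ref{thm:low1} requires $l(n-1)+nl/2\le n(n-1)/2$, which implies $l\le n/3$. The factor $4/3$ in Theorem~\ref{thm:main} is thus asymptotically sharp.

For $n=100$, a stable algorithm can handle $25$ constraints and no more. Algorithm 2 handles $30$, and no settling algorithm handles $34$.

\section{Conclusion and Future Work}
For tame initialization-free algorithms in which each agent learns the multiplier, we have determined how many coupling constraints a network can support. The answer is exact for stable algorithms and is within four for settling algorithms. Asymptotic stability alone accounts for a gap of up to $4/3$ between the two.

Several questions remain. We do not know how far the additive constant four can be reduced, or whether the bound $2l\le\tau$ holds without tameness. Algorithm 2 has an angular state and internal oscillations that slow down but need not converge. It is open whether the smaller threshold can be approached when the whole state must converge in a Euclidean space. Both algorithms are designed for a known network with selectable wire directions, and we have not estimated their convergence rates.

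\begin{thebibliography}{99}
\bibitem{Cherukuri} A. Cherukuri and J. Cort\'es, ``Initialization-free distributed coordination for economic dispatch under varying loads and generator commitment,'' \emph{Automatica}, vol. 74, pp. 183--193, 2016.

\bibitem{Yi} P. Yi, Y. Hong, and F. Liu, ``Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems,'' \emph{Automatica}, vol. 74, pp. 259--269, 2016.

\bibitem{HA} P. H. Hoang and H.-S. Ahn, ``Distributed constrained optimization over networked systems via a singular perturbation method,'' arXiv preprint, October 2017.

\bibitem{Durr} H.-B. D\"urr and C. Ebenbauer, ``A smooth vector field for saddle point problems,'' \emph{50th IEEE Conference on Decision and Control}, pp. 4654--4660, 2011.

\bibitem{Freeman} R. A. Freeman, P. Yang, and K. M. Lynch, ``Stability and convergence properties of dynamic average consensus estimators,'' \emph{45th IEEE Conference on Decision and Control}, 2006.

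\bibitem{Ridgley} I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, ``Self-healing first-order distributed optimization,'' arXiv:2104.01959, 2021.

\bibitem{Rostami} M. Rostami and S. S. Kia, ``Scalar communication via random direction refreshing for distributed optimization,'' arXiv:2610.05666, 2026.

\bibitem{MR} K. Mount and S. Reiter, ``The informational size of message spaces,'' \emph{Journal of Economic Theory}, vol. 8, pp. 161--192, 1974.

\bibitem{Marschak} T. Marschak and S. Reichelstein, ``Network mechanisms, informational efficiency, and hierarchies,'' \emph{Journal of Economic Theory}, vol. 79, pp. 106--141, 1998.

\bibitem{Jordan} J. S. Jordan, ``The informational requirements of local stability in decentralized allocation mechanisms,'' in \emph{Information, Incentives, and Economic Mechanisms}, University of Minnesota Press, 1987.

\bibitem{Zhou} Y. Zhou and H. Sun, ``On the computation rate of All-Reduce,'' arXiv:2602.22482, 2026.

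\bibitem{Ballan} N. Ballan and R. Cohen, ``DualColl: Throughput-optimal bandwidth-bound collective communications via fractional tree packing,'' arXiv:2610.15704, 2026.

\bibitem{AES} N. Alon, K. Efremenko, and B. Sudakov, ``Testing equality in communication graphs,'' arXiv:1605.01658, 2016.

\bibitem{VC} P. Vrana and M. Christandl, ``Entanglement distillation from Greenberger--Horne--Zeilinger shares,'' arXiv:1603.03964, 2016.

\bibitem{LSS} L. Lov\'asz, M. Saks, and A. Schrijver, ``Orthogonal representations and connectivity of graphs,'' \emph{Linear Algebra and its Applications}, vol. 114/115, pp. 439--454, 1989; correction, vol. 313, pp. 101--105, 2000.

\bibitem{KZ} M. A. Krasnosel'ski\u{\i} and P. P. Zabre\u{\i}ko, \emph{Geometrical Methods of Nonlinear Analysis}, Springer, 1984.

\bibitem{DGS} S. Dolev, M. G. Gouda, and M. Schneider, ``Memory requirements for silent stabilization,'' \emph{Acta Informatica}, vol. 36, pp. 447--462, 1999.

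\bibitem{Schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{vdDM} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Mathematical Journal}, vol. 84, pp. 497--540, 1996.

\bibitem{Boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Foundations and Trends in Machine Learning}, vol. 3, no. 1, pp. 1--122, 2011.
\end{thebibliography}
\end{document}
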